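# The Minimal Size of Exact Three-Layered Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many hidden nodes a perceptron with the hard-limiting response function needs, in the worst case, to classify exactly a subset of $\mathbb R^N$ defined by $n$ hyperplanes. The dimension $N\ge3$ is fixed, the weights are arbitrary real numbers, and only consecutive layers are connected. For three layers we prove that, up to factors depending on $N$, the answer lies between
$$n^{N-\lceil\log_2(N+1)\rceil}/\log n\qquad\text{and}\qquad n^{N-\log_2N+2\log_2\log_2N+15}.$$
So the exponent $N$ of the usual construction can be lowered by $(1+o(1))\log_2N$ as $N\to\infty$, and by no more. For four or more layers the answer lies between $n^{N/2}$ and $n^{N/2+1}$, up to logarithmic factors. In high dimension a fourth layer therefore reduces the worst-case size to roughly its square root.

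**Key words:** exact classification, multi-layered perceptrons, network size, hyperplane arrangements

## 1 Introduction

Three layers suffice for a perceptron to classify any subset of $\mathbb R^N$ with a piecewise linear boundary [13]. If the subset is defined by $n$ hyperplanes, the first layer tests the hyperplanes, the second recognizes the faces that they cut out, and the output node takes a union. This uses $O(n^N)$ hidden nodes. Zwietering, Aarts and Wessels [14], whose interest is in exact classification with few hidden nodes, remark that a fourth layer could be useful because it might lower the total.

Two questions arise. How small can a three-layered perceptron be made, and how much does a fourth layer save? The difficulty is that the first layer may contain auxiliary hyperplanes that do not bound the subset. Each of them gives an additional weight to every node of the second layer. Counting weights, as in Baum [3], therefore yields a lower bound of only about $n^{N/2}$ nodes.

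Gibson [6] and Brightwell, Kenyon and Paugam-Moisy [5] continued the study in [14] of the subsets for which two layers suffice. The closest work on size is by Khalife, Cheng and Basu [9]. They represent piecewise constant functions using two hidden layers and at most three nodes per polyhedron of an underlying complex. They show that this is tight up to a constant for a family with one function in each dimension, and they leave the advantage of further layers open. For Boolean inputs, Nechiporuk [12] and Lupanov [10] showed that deep threshold circuits need only about the square root of the size of the truth table. For real inputs in fixed dimension we know of no published result that locates the three-layer exponent between $N/2$ and $N$.

We show that this exponent is $N-\log_2N$, up to an error of order $\log\log N$. The approximations with about $|\log\varepsilon|$ nodes reported in [14] suggest that every scale needs hyperplanes of its own. Our lower bound uses subsets with more scales than the first layer can serve, arranged along a binary tree. Our upper bound finds a similar tree in an arbitrary arrangement of hyperplanes. Its number of nodes does not depend on the coefficients of those hyperplanes.

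Section 2 fixes the notation and lists the standard facts that we use. Section 3 gives the bounds for three layers and compares them with those for four. Section 4 discusses what remains open. The lemmas are proved in the appendix.

## 2 Preliminaries

Throughout, $N\ge3$ is fixed, $R=N+1$, and $\log$ has base 2. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $N$ and the number of layers, and $n$ is assumed to be large in terms of these.

Let $\Theta(t)=1$ for $t\ge0$ and $\Theta(t)=0$ for $t<0$. As in [14], an $m$-LP has $m-1$ hidden layers and one output node. Every node applies $\Theta$ to an affine function of the outputs of the preceding layer or, in the first layer, of the input $x$. The network *classifies* $V$ if its output is 1 precisely on $V$. We write $L_1$ and $L_2$ for the numbers of nodes in the two hidden layers of a 3-LP.

We identify $x$ with $z=(z_0,\dots,z_N)=(1,x)$, so that affine functions become linear forms on $\mathbb R^R$. The *faces* of a finite set $\mathcal A$ of forms are the classes of points with the same vector $(\operatorname{sgn}h(z))_{h\in\mathcal A}$, where $\operatorname{sgn}0=0$. Let $U(n)$ be the collection of all $V\subseteq\mathbb R^N$ for which, for some $\mathcal A$ with $|\mathcal A|\le n$, membership of $x$ depends only on the face of $(1,x)$. Our subject is
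$$S_m(n)=\max_{V\in U(n)}\ \min\{\text{number of hidden nodes of an $m$-LP that classifies }V\}.$$

We need three standard facts; see [11, Chapter 6] for the first and [1, Chapters 3 and 4] for the others.

**Proposition 1** *For $e\le R$, any $p\ge1$ hyperplanes divide $\mathbb R^e$ into $O(p^e)$ faces. Every bounded subset of $\mathbb R^e$ is covered by $O(p^e)$ relatively open simplices, each contained in one face.*

For the second statement, add the facets of a large simplex and subdivide barycentrically. A maximal chain of faces is determined by a sequence of $e$ hyperplanes and $e$ signs, which gives the count.

**Proposition 2** *If $\mathcal W$ is a $w$-dimensional space of real functions on a set of $M$ points, then there are at most $(M+1)^w$ functions $\Theta\circ f$ with $f\in\mathcal W$.*

**Proposition 3** (Vapnik and Chervonenkis) *For every probability measure $\nu$ on the linear forms and every $0<\varepsilon<1$, some average of $O(\varepsilon^{-3})$ functions $\operatorname{sgn}\ell(z)$ is within $\varepsilon$ of $\int\operatorname{sgn}\ell(z)\,d\nu(\ell)$ at all $z\in\mathbb R^R$.*

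## 3 Main results

Section 3.1 gives the lower bound for 3-LPs. Section 3.2 reduces the construction of a small 3-LP to a covering problem, which is solved in Section 3.3. Section 3.4 treats deeper perceptrons.

### 3.1 A necessary number of nodes for a 3-LP

The lower bound holds even if a constant probability of error is allowed.

**Theorem 1** *Let $d=\lceil\log(N+1)\rceil$. For every $L\in\mathbb N$ there are a subset $V\in U(n)$ and a probability measure $\mu$ with a density on $\mathbb R^N$ such that the following holds. Every 3-LP with $L_1\le L$ that disagrees with $V$ on a set of $\mu$-measure at most $1/4$ has*
$$L_2=\Omega(n^{N-d}/\log n).$$
*The implied constant does not depend on $L$.*

**Proof** Take a binary tree of depth $d$ with leaves $0,\dots,N$, numbered from left to right, and with $N$ inner vertices. Attach a real variable $u_v$ to each inner vertex $v$, and put
$$\log z_i=\sum_{v:\ i\text{ lies in the right subtree of }v}u_v. \tag{1}$$
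Then $z_0=1$ and $u_v=\log(z_{b(v)}/z_{a(v)})$, where $a(v)$ and $b(v)$ are the leftmost leaves of the left and right subtrees of $v$. Thus the $u_v$ are coordinates on the positive orthant of $\mathbb R^N$. Define
$$q=\lfloor n/N\rfloor-1,\quad \gamma=dq+\log(2R),\quad \Gamma=\lceil20LNq\gamma\rceil,\quad \ell_v=\Gamma^{\,d-\operatorname{depth}(v)},$$
where the root has depth 0.

Consider the hyperplanes $z_{b(v)}=2^{j\ell_v}z_{a(v)}$ for $j=0,\dots,q$. There are at most $n$ of them. The $M=q^N$ cells
$$(j_v-1)\ell_v<u_v<j_v\ell_v\quad\text{for all }v,\qquad (j_v)\in\{1,\dots,q\}^N,$$
lie in distinct faces. Every labelling $\chi$ of the cells by 0 and 1 therefore extends to a set $V_\chi\in U(n)$. Let $\mu$ be the measure under which $u$ is uniform on $\prod_v[0,q\ell_v]$.

The following lemma says that a hyperplane reads only the variables along one path of the tree. As in tropical geometry, the sign of a form is determined by its largest term.

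**Lemma 1** *For every form $f$ there are numbers $\theta_v$ with the following property. On the set where $0\le u_v\le q\ell_v$ and $|u_v-\theta_v|\ge\gamma\ell_v/\Gamma$ for all $v$, the function $\Theta\circ f$ is a sum of $R$ functions, one for each leaf. Each depends only on the variables at the ancestors of its leaf.*

Suppose that every $V_\chi$ has a 3-LP with $L_1\le L$, $L_2\le\lambda$ and error at most $1/4$. Fix $\chi$ and its network. Choose the numbers $u_{v,j}\in((j-1)\ell_v,j\ell_v)$ independently and uniformly. They give one test point $(u_{v,j_v})_v$ in every cell.

The expected fraction of misclassified test points is at most $1/4$, so this fraction exceeds $1/3$ with probability at most $3/4$. The probability that some $u_{v,j}$ violates the distance condition of Lemma 1 for some first-layer node is at most $NqL\cdot2\gamma/\Gamma\le1/10$. We fix a choice for which neither event occurs.

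Let $\mathcal W$ be the span of the functions on $\{1,\dots,q\}^N$ that depend only on the indices along one path from the root to a leaf. It contains the constants, has dimension at most $Rq^d$, and does not depend on the network. By Lemma 1, the outputs of the first layer at the test points belong to $\mathcal W$. Hence $\chi$ differs in at most $M/3$ places from a function
$$\Theta\Big(b_0+\sum_{l=1}^{\lambda}b_l\,\Theta\circ w_l\Big),\qquad w_l\in\mathcal W,\ b_l\in\mathbb R.$$
By Proposition 2 there are at most $(M+1)^{\lambda Rq^d+\lambda+1}$ such functions. Each is within distance $M/3$ of at most $2^{0.92M}$ labellings, since the binary entropy of $1/3$ is below $0.92$. Consequently
$$\lambda(Rq^d+1)+1\ge0.08M/\log(M+1),$$
which proves the theorem. □

The difficulty does not come from degeneracies of the arrangement. A small perturbation puts the hyperplanes in general position and changes $V$ on a set of $\mu$-measure less than $1/4$. Theorem 1 then applies to the exact classification of the perturbed set.

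### 3.2 A sufficient condition for the existence of a small 3-LP

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $(-2,2)$. A *patch* with *reference*$g$ and $\kappa$ *factors* is a function
$$\phi(z)=\operatorname{sgn}g(z)\prod_{j=1}^{\kappa}\psi_j\big(f_j(z)/g(z)\big),\qquad\psi_j\in\{\psi,1-\psi\},$$
where $g,f_1,\dots,f_\kappa$ are linear forms. We put $\phi=0$ where $g=0$. A patch can test many magnitudes approximately, provided that all are compared with the same reference.

Patches will narrow the input down to a short list of faces. The face is then identified by hashing, in the spirit of Bloom [4].

**Theorem 2** *Let $\mathcal A$ be a set of $n$ forms. Let $\phi_1,\dots,\phi_M$ be patches with references in $\mathcal A$ and at most $\kappa$ factors. Suppose that each carries a list of at most $P$ faces of $\mathcal A$, and that for some $Q\ge1$ every point $z=(1,x)$ satisfies:*

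*(a) some patch with $|\phi_c(z)|=1$ lists the face of $z$;*

*(b) at most $Q$ patches are nonzero at $z$ without listing the face of $z$.*

*Then every subset $V$ defined by $\mathcal A$ is classified by a 3-LP with*
$$L_1=O\big(n+M^4(\kappa+1)^{6R}\big),\qquad L_2=O(nPQ\log L_1).$$

**Proof** We first approximate the patches. For a single smooth bump, the method of the next lemma goes back to Ito [8] and Barron [2]. The point here is that the bound is independent of the forms, however different their scales.

**Lemma 2** *For $0<\eta<1$, every patch with at most $\kappa$ factors is within $\eta$, on all of $\mathbb R^R$, of a linear combination of $O((\kappa+1)^{6R}\eta^{-3})$ functions $\operatorname{sgn}\ell$.*

Let $\tilde\phi_c$ be such an approximation of $\phi_c$ with $\eta=1/(4M)$. The first layer computes $\Theta(\ell)$ and $\Theta(-\ell)$, whose difference is $\operatorname{sgn}\ell$, for all forms in these approximations and all forms in $\mathcal A$. This gives the bound on $L_1$.

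Put $W=\lceil4(Q+1)P\rceil$. Choose $w_h\in\{1,\dots,W\}$ independently and uniformly, and define
$$H(z)=\sum_{h\in\mathcal A}w_h\operatorname{sgn}h(z).$$
Two distinct faces have the same value of $H$ with probability at most $1/W$.

Let $j$ be an integer with $|j|\le nW$. If exactly one face in the list of $\phi_c$ has $H=j$, and that face contains a point of $V$, let $\epsilon_{cj}$ be the sign of the reference of $\phi_c$ on that face. Otherwise let $\epsilon_{cj}=0$. Put $G_j=\sum_c\epsilon_{cj}\tilde\phi_c$ and
$$A(z)=\sum_{|j|\le nW}\Big[\Theta\big((M+2)(H(z)-j)+G_j(z)-\tfrac12\big)-\Theta\big(H(z)-j-1\big)\Big].$$
This is a linear combination of $O(nW)$ second-layer nodes. The large weight lets one test overrule another, as in [14, Lemma 3]. Since $|G_j|\le M+1/4$, all brackets with $j\ne H(z)$ vanish, and
$$A(z)=\Theta\big(G_{H(z)}(z)-\tfrac12\big)\in\{0,1\}.$$

Fix $z=(1,x)$, its face $F$, and $j=H(z)$. Consider the list of one patch from (a) and the lists of all patches in (b). With probability at least $3/4$, no face other than $F$ in these lists has $H=j$. In that event the patches in (b) have $\epsilon_{cj}=0$.

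A patch that lists $F$ has $\epsilon_{cj}=0$ if $x\notin V$, and has $\epsilon_{cj}\phi_c(z)\ge0$ if $x\in V$. In the latter case the patch from (a) has $\epsilon_{cj}\phi_c(z)=1$. Thus $G_j(z)\le1/4$ for $x\notin V$ and $G_j(z)\ge3/4$ for $x\in V$. So $A(z)$ is correct with probability at least $3/4$.

Both $A(z)$ and the correct answer depend only on the output of the first layer, which takes $O(L_1^N)$ values. By Hoeffding's inequality and a union bound, there are $O(\log L_1)$ choices of $H$ whose majority answer is correct for all $x$. The output node computes this majority. □

### 3.3 A covering by patches

**Theorem 3** *Let $k\ge2$ be an integer with $N\ge2000k^22^k$. Then every $V\in U(n)$ is classified by a 3-LP with $L_1=O(n^{N/2})$ and $L_2=O(n^{N-k+3})$.*

**Proof** After increasing $n$ by $R$, we may assume that the defining set $\mathcal A$ has $n$ elements and contains the coordinate forms. By Theorem 2 it suffices to construct patches with
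$$M=O(n^{N/10}),\quad\kappa=O(n^{1/100}),\quad P=O(n^{R-k}),\quad Q=O(\sqrt n). \tag{2}$$
Put $r=n^{1/(100k)}$, $K=100k^2$ and $p=2^{k-1}$.

We start with a random sample, as in Haussler and Welzl [7]. Draw $\lceil3Rr\ln n\rceil$ forms from $\mathcal A$ and add the coordinate forms. Two faces that differ in more than $n/r$ signs agree on the sample with probability at most $n^{-3R}$. There are $O(n^{2R})$ pairs of faces, so we can fix a sample $\mathcal S$ such that
$$\text{points with the same signs on $\mathcal S$ differ in at most $n/r$ signs on $\mathcal A$.} \tag{3}$$
Its size $s=O(r\log n)$ is at most $n^{1/(50k)}$ for large $n$.

Let $\tau=\log(100R)$. Two forms $y,y'$ that are nonzero at $z$ are *tied* at $z$ by a set $\Lambda\subseteq\mathbb R$ if
$$\operatorname{dist}\big(\log|y(z)/y'(z)|,\Lambda\big)\le\tau.$$
The components of $\mathbb R\setminus\Lambda$ are the *gaps* of $\Lambda$.

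**Lemma 3** *There is a set $\Lambda=-\Lambda$ of $O(n^{k+1})$ real numbers, containing 0, with the following property. Take $k$ forms from $\mathcal S$ and prescribe a gap of $\Lambda$ for each ordered pair $y,y'$ of them. Consider the points at which these forms are nonzero, no two are tied by $\Lambda$, and each $\log|y/y'|$ lies in its prescribed gap. These points lie in $O(n^{R-k})$ faces of $\mathcal A$.*

Now fix $z=(1,x)$. There is a basis $B=\{y_1,\dots,y_R\}\subseteq\mathcal S$ in which every $h=\sum_ic_{hi}y_i\in\mathcal S$ satisfies
$$|c_{hi}y_i(z)|\le|h(z)|\qquad\text{for all }i. \tag{4}$$
This is Auerbach's maximal-volume argument. If no form of $\mathcal S$ other than the zero form vanishes at $z$, maximize $|\det B|/\prod_i|y_i(z)|$. Replacing $y_i$ by $h$ multiplies the determinant by $c_{hi}$, which gives (4). For other $z$, pass to a limit along points that use the same basis.

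Let $\Lambda_B$ consist of the $O(s)$ numbers $\log|c_{hj}/c_{hi}|$ with $h\in\mathcal S$, $i\ne j$ and $c_{hi}c_{hj}\ne0$. Form a graph on the indices $i$ with $y_i(z)\ne0$, joining $i$ and $j$ if $y_i$ and $y_j$ are tied by $\Lambda_B$ or by $\Lambda$. We distinguish three cases. Each has its own family of patches, which provides condition (a) for all points of that case.

(i). *At least $k$ forms of $B$ vanish at $z$.* Use the single patch $\operatorname{sgn}z_0$. List every face containing a point $(1,x')$ at which $k$ independent forms of $\mathcal S$ vanish. By Proposition 1 there are $O(s^kn^{N-k})=O(n^{R-k})$ such faces.

(ii). *The graph has a component with at least $K$ vertices.* Call the components formed by the $\Lambda_B$-edges alone *clusters*. Starting from one cluster of the large component, add adjacent clusters until their union $T$ has at least $K$ elements. Then no $\Lambda_B$-edge leaves $T$, and $T$ has a spanning tree in which fewer than $K$ edges require $\Lambda$.

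Choose $g$ among the $y_i$ with $i\in T$, and put $\varepsilon=1/(100R)$. For $i\in T$, round $y_i(z)/g(z)$ towards zero to a signed integer power $a_i$ of $1+\varepsilon$.

**Lemma 4** *There is a patch $\phi$ with reference $g$ and at most $R+s$ factors that satisfies $|\phi(z)|=1$ and vanishes outside $O(n^{R-k})$ faces. For fixed $B$, $T$, $g$ and $(a_i)$, a total of $O(s^R)$ such patches serves all $z$.*

We list all faces on which the patch is not identically zero, so these patches do not contribute to $Q$. The spanning tree, together with the element of $\Lambda_B$ or $\Lambda$ responsible for each edge, determines every $\log|y_i(z)/g(z)|$, $i\in T$, to within $R\tau$. This leaves $O(1)$ possibilities for $(a_i)$. There are at most $s^R$ bases, so the number of patches is
$$O(s^{3R}|\Lambda|^K)=O\big(n^{3R/100+100k^2(k+1)}\big)=O(n^{N/10}).$$

(iii). *Neither (i) nor (ii) applies.* The graph has at least $(R-k)/K\ge p$ components, so there are $p$ forms in $B$, nonzero at $z$, no two of which are tied by $\Lambda$. Give each pair the weight $\operatorname{dist}(\log|y(z)/y'(z)|,\Lambda)$, and take a minimum spanning tree.

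Delete a heaviest edge, keep a larger one of the two parts, and record one form from the other part. Repeat this within the part that was kept, for $k-1$ steps in all. This is possible because $p=2^{k-1}$, and it is here that $\log N$ enters the upper bound. Choose $g$ in the final part, and let $I$ consist of $g$ and the recorded forms.

Write $u_y=\log|y(z)/g(z)|$, and let $\Sigma$ be the set of sums of $p$ elements of $\Lambda$. We claim that for distinct $y,y'\in I$,
$$\operatorname{dist}(u_y-u_{y'},\Lambda)\ge\tfrac1p\max\{\operatorname{dist}(u_y,\Sigma),\operatorname{dist}(u_{y'},\Sigma)\}. \tag{5}$$
Let $w$ be the weight of the edge whose deletion separated $y$ from $y'$. The left side is at least $w$, because the spanning tree is minimal. Both forms are joined to $g$ by paths of fewer than $p$ edges, each of weight at most $w$. Summing along these paths shows that both distances on the right are at most $pw$, which proves (5).

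The next lemma uses (5) to recover the gaps for all pairs, up to a bounded ambiguity, from comparisons with $g$ alone.

**Lemma 5** *There is a set $\Xi$ of $O(|\Sigma|^3|\Lambda|)$ integers with the following property. Call the closures of its gaps grid intervals. For any two grid intervals $X,X'$, the differences $u-u'$ with $u\in X$, $u'\in X'$ and*
$$\operatorname{dist}(u-u',\Lambda)\ge\max\{1,\ \operatorname{dist}(u,\Sigma)/p,\ \operatorname{dist}(u',\Sigma)/p\}$$
*lie in at most $4p+2$ gaps of $\Lambda$.*

For every $k$-element set $I\subseteq\mathcal S$, every $g\in I$, and every choice of grid intervals $[\xi_y,\xi'_y]$ for $y\in I\setminus\{g\}$, take the patch
$$\operatorname{sgn}g\prod_{y\in I\setminus\{g\}}\psi\big(2^{-\xi'_y}y/g\big)\Big(1-\psi\big(2^{1-\xi_y}y/g\big)\Big),$$
omitting factors that belong to infinite endpoints. It has absolute value 1 if all $u_y\in[\xi_y,\xi'_y]$, and it vanishes if some $u_y$ is at distance at least 1 from its interval.

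List the faces of those points at which the forms of $I$ are nonzero, no two are tied by $\Lambda$, all $u_y\in[\xi_y,\xi'_y]$, and (5) holds. This provides condition (a) in case (iii). By Lemma 5 these points realize $O(1)$ choices of gaps, so by Lemma 3 the list has $O(n^{R-k})$ faces.

The grid intervals have integer endpoints. Hence, for given $I$ and $g$, at most $3^k$ of these patches are nonzero at any point. This contributes $O(s^k)=O(\sqrt n)$ to $Q$. Finally, $|\Xi|=O(|\Lambda|^{3p+1})$, so the number of these patches is
$$O\big(s^kn^{(k-1)(k+1)(3p+1)}\big)=O\big(n^{2k^22^k}\big)=O(n^{N/10}).$$
Together the three families satisfy (2). □

We can now state the main result.

**Theorem 4** *For every fixed $N\ge3$,*
$$S_3(n)=\Omega\big(n^{N-\lceil\log(N+1)\rceil}/\log n\big)\quad\text{and}\quad S_3(n)=O\big(n^{N-\log N+2\log\log N+15}\big).$$

**Proof** Apply Theorem 1 with $L=n^N$. A 3-LP for the resulting set either has $L_1>n^N$ or satisfies the bound on $L_2$. This gives the lower bound.

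For the upper bound put $k=\lfloor\log N-2\log\log N-11\rfloor$. If $k\ge2$, then $2000k^22^k\le N$ and Theorem 3 applies. If $k<2$, the stated exponent exceeds $N$, and the usual construction suffices. □

### 3.4 Four and more layers

An additional layer permits a look-up by rows and columns, an idea familiar from Boolean circuits [10, 12].

**Theorem 5** *For fixed $N\ge3$ and $m\ge4$,*
$$S_m(n)=\Omega\big(n^{N/2}/\sqrt{\log n}\big)\quad\text{and}\quad S_m(n)=O\big(n^{N/2+1}\log n\big).$$

**Proof** Fix one point in each of the $M=q^N$ cells of Section 3.1. By Proposition 2, applied node by node, networks with $t$ hidden nodes realize at most $(M+1)^{(t+1)(t+R)}$ labellings of these points. All $2^M$ labellings must occur, which gives the lower bound.

For the upper bound it suffices to take $m=4$. The first layer computes the vector $\sigma\in\{0,1\}^{2n}$ of all $\Theta(\pm h)$, $h\in\mathcal A$. It distinguishes the $F=O(n^N)$ faces that contain inputs. Take a prime $\pi$ between $2\sqrt F$ and $4\sqrt F$, and random vectors $w,w'\in\{0,\dots,\pi-1\}^{2n}$. Give each face the address
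$$(w\cdot\sigma\bmod\pi,\ w'\cdot\sigma\bmod\pi).$$
A given face has its address to itself with probability at least $3/4$. Hence there are $O(\log n)$ pairs $(w,w')$ such that every face has a private address for at least one pair.

For each pair, the second layer computes $\Theta(w\cdot\sigma-j)$ and $\Theta(w'\cdot\sigma-j)$ for $0\le j\le2n\pi$. Every function of a single coordinate of the address is a linear combination of these outputs. For each residue $a$, one third-layer node can therefore test that the first coordinate is $a$ and that the second completes it to the private address of a face in $V$. The output node takes the disjunction. The total is $O(n\pi\log n)$ nodes. □

## 4 Discussion and concluding remarks

Theorems 4 and 5 confirm the suggestion in [14] that a fourth layer can reduce the total number of nodes. For every fixed $N\ge11$ the worst-case saving is a positive power of $n$. As $N\to\infty$, the ratio between the exponents for three and for four layers tends to 2. Further layers gain at most a factor $n$, apart from logarithms.

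The term $\log N$ has the same origin in both bounds of Theorem 4. A second-layer node can compare many magnitudes with a single reference. When the magnitudes vary on very different scales, this reveals one path of a binary tree with $N+1$ leaves. Such a tree always has a path of length about $\log N$, and a balanced tree has no longer one.

Some limitations should be noted. The two exponents in Theorem 4 differ by $O(\log\log N)$, and we do not know whether the lower one is exact. We have not optimized the constants, and the upper bound improves on $n^N$ only for very large $N$. Finally, the subsets used for the lower bound have integer coefficients with polynomially many bits, but of widely varying magnitude. It would be interesting to know the minimal size when the coefficients are small, as they are in many combinatorial optimization problems.

## Appendix

The notation in each proof is that of the section in which the lemma is stated.

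**Proof of Lemma 1** The case $f=0$ is trivial, so let $f=\sum_ic_iz_i\ne0$. Let $c_v^-$ and $c_v^+$ be the largest $|c_i|$ in the left and right subtrees of $v$. Put $\theta_v=\log(c_v^-/c_v^+)$ if both are nonzero, and $\theta_v=0$ otherwise.

Walk down from the root. If one subtree of the current vertex $v$ has only zero coefficients, enter the other. Otherwise go right if $u_v>\theta_v$, and left if not. Whether the walk ends at leaf $i$ depends only on the variables at the ancestors of $i$.

By (1), for a leaf $i$ below $v$, the number $\log(z_i/z_{a(v)})$ equals 0 on the left and $u_v$ on the right, plus a contribution in $[0,dq\ell_v/\Gamma]$ from deeper vertices. Suppose that $c_v^-c_v^+\ne0$, and divide the largest term $|c_iz_i|$ on the right by the largest on the left. The logarithm of this ratio differs from $u_v-\theta_v$ by at most $dq\ell_v/\Gamma$. Since $(\gamma-dq)\ell_v/\Gamma\ge\log(2R)$, the largest term on the side entered is at least $2R$ times every term on the other side.

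Hence the term at the final leaf $i$ is at least $2R$ times every other term, and $f(z)$ has the sign of $c_i$. So $\Theta\circ f$ is the sum, over the leaves with $c_i>0$, of the indicator that the walk ends at $i$. □

**Proof of Lemma 2** Work on the affine space $g=1$, with coordinates $x_1,\dots,x_N$. We eliminate these coordinates one at a time. The claim is that after $i$ steps the patch is a sum of at most $(\kappa+1)^i$ terms
$$\pm\,\psi(v_1)\cdots\psi(v_e)\prod_{j\in J}\psi_j(f_j),\qquad e\le i,$$
with the following property. The $v_l$ are affine, and each $f_j$ with $j\in J$ is the sum of an affine function of $x_{i+1},\dots,x_N$ and a combination of the $v_l$ with coefficients of absolute value at most $2^i$.

This holds for $i=0$. Given a term, leave aside the factors whose argument does not involve $x_{i+1}$ in this representation. Order the others by increasing absolute value of the coefficient of $x_{i+1}$. Let $\beta_j\in\{0,1\}$ be the value of $\psi_j$ at infinity, so that $\psi_j-\beta_j=\pm\psi$. Then
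$$\prod_j\psi_j(f_j)=\prod_j\beta_j+\sum_j\big(\psi_j(f_j)-\beta_j\big)\prod_{l<j}\psi_l(f_l)\prod_{l>j}\beta_l .$$
In the $j$-th summand put $v_{e+1}=f_j$. For $l<j$, subtracting $\lambda f_j$ from $f_l$ removes $x_{i+1}$ for some $|\lambda|\le1$. The bound on the coefficients at most doubles, which proves the claim.

After $N$ steps each term equals $u(v_1,\dots,v_e)$. If $e=0$ it is a constant in $[-1,1]$ and contributes a multiple of $\operatorname{sgn}g$. Otherwise $u$ is smooth and supported in $[-2,2]^e$, and its derivatives up to order $N+2$ are bounded by $D=O((\kappa+1)^{N+2})$. Fourier inversion in polar coordinates gives
$$u(v)=\int_{|\omega|=1}G_\omega(\omega\cdot v)\,d\omega,\qquad G_\omega(t)=\operatorname{Re}\int_0^\infty\hat u(\rho\omega)\rho^{e-1}\exp(\mathrm i\rho t)\,d\rho .$$
The function $\hat u$ and its first two derivatives are $O(D(1+\rho)^{-e-2})$. Differentiate with respect to $t$ and, for $|t|\ge1$, integrate by parts twice. Since $\rho^e\hat u(\rho\omega)$ vanishes at $\rho=0$, we obtain $|G'_\omega(t)|=O(D/(1+t^2))$.

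Also $G_\omega(\pm\infty)=0$, so $G_\omega(a)=\frac12\int\operatorname{sgn}(a-t)G_\omega'(t)\,dt$. Extend the $v_l$ to linear forms. The integral
$$\frac12\iint\operatorname{sgn}\big(\omega\cdot v(z)-t\,g(z)\big)\,G_\omega'(t)\,dt\,d\omega$$
then equals $\operatorname{sgn}g(z)\,u(v(z)/g(z))$ if $g(z)\ne0$, and equals 0 if $g(z)=0$.

Sum over the terms and absorb negative signs into the forms. This gives $\phi=\alpha\int\operatorname{sgn}\ell\,d\nu(\ell)$ on all of $\mathbb R^R$, where $\nu$ is a probability measure and $\alpha=O((\kappa+1)^{2R})$. If $\alpha\le\eta$, the zero function suffices. Otherwise apply Proposition 3 with $\varepsilon=\eta/\alpha$. □

**Proof of Lemma 3** For $\mathcal D\subseteq\mathcal A$, let $Z(\mathcal D)$ be the common zero set of $\mathcal D$. We first show that the number $f(\mathcal A,C)$ of faces meeting a convex set $C$ satisfies
$$f(\mathcal A,C)\le\sum_{\mathcal D}2^{|\mathcal D|}. \tag{6}$$
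The sum is over all $\mathcal D\subseteq\mathcal A$ that are linearly independent as functions on $C$ and have $Z(\mathcal D)\cap C\ne\emptyset$.

A form $h$ that vanishes on $C$ can be deleted. Any other form splits a face of $\mathcal A\setminus\{h\}$ within $C$ only if it has a zero there. Thus
$$f(\mathcal A,C)\le f(\mathcal A\setminus\{h\},C)+2f(\mathcal A\setminus\{h\},C\cap\{h=0\}).$$
If $\mathcal D$ is independent on $C\cap\{h=0\}$, then $\mathcal D\cup\{h\}$ is independent on $C$. So (6) follows by induction.

Next we construct $\Lambda$. Let $I\subseteq\mathcal S$ have $k$ elements, and let $\mathcal D\subseteq\mathcal A$ be independent with $|\mathcal D|>R-k$. Since $\dim Z(\mathcal D)<k$, we can fix a nontrivial relation $\sum_{y\in I}a_yy=0$ that holds on $Z(\mathcal D)$. Record $\log|a_{y'}/a_y|$ for all ordered pairs with $a_ya_{y'}\ne0$.

Over all $I$ and $\mathcal D$ this gives $O(s^kn^R)=O(n^{R+1})$ numbers, counted with multiplicity. Let $\Lambda$ consist of 0, every $n^{R-k}$-th number in sorted order, and the negatives of these. Then $|\Lambda|=O(n^{k+1})$, and every gap contains fewer than $n^{R-k}$ recorded numbers.

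Let $I$ be the set of forms in the lemma. After fixing their signs, in one of $2^k$ ways, the points in question form a convex set $C$. The sets $\mathcal D$ with $|\mathcal D|\le R-k$ contribute $O(n^{R-k})$ to (6).

If $|\mathcal D|>R-k$ and $z\in Z(\mathcal D)\cap C$, the two largest terms of the relation at $z$ are within a factor $k$ in absolute value. For the corresponding pair, $\log|a_{y'}/a_y|$ is within $\log k<\tau$ of $\log|y(z)/y'(z)|$. The pair is not tied, so this recorded number lies in the prescribed gap. There are therefore at most $k^2n^{R-k}$ such sets $\mathcal D$. □

**Proof of Lemma 4** The absolute value of a patch is unchanged when its argument is multiplied by a nonzero scalar, and (4) is preserved. We may therefore work on the affine space $g=1$ and assume $g(z)=1$. Returning to $\mathbb R^R$ at most doubles the number of faces.

Write each $h\in\mathcal S$ as $h_T+h'$, where $h_T=\sum_{i\in T}c_{hi}y_i$, and put $m_h=\max_{i\in T}|c_{hi}a_i|$. Suppose that $m_h>0$, and let $t=\max_{i\in T}|c_{hi}y_i(z)|$, so that $m_h\le t\le(1+\varepsilon)m_h$.

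No $\Lambda_B$-edge leaves $T$. Hence each term of $h'(z)$ has absolute value below $t/(100R)$ or above $100Rt$. If all terms are small, then $|h'(z)|\le m_h/50$, and we call $h$ *inner*. Otherwise (4) gives $|h(z)|\ge100Rt$, so $|h'(z)|\ge99Rm_h$, and we call $h$ *outer*. Define
$$\phi=\operatorname{sgn}g\ \prod_{i\in T}\psi\Big(\frac{y_i-a_ig}{\varepsilon a_ig}\Big)\prod_{h\text{ inner}}\psi\Big(\frac{50h'}{m_hg}\Big)\prod_{h\text{ outer}}\Big(1-\psi\Big(\frac{h'}{2Rm_hg}\Big)\Big).$$
All factors equal 1 at $z$. For fixed $B$, $T$, $g$ and $(a_i)$, the patch is determined by the position of $z$ relative to the hyperplanes $h'=\pm m_h$. This leaves $O(s^R)$ possibilities.

In the coordinates $y_i$, the patch vanishes outside a product $X\times Y$. Here $X$ is the box $|y_i-a_i|\le2\varepsilon|a_i|$, $i\in T$, with $g=1$. The set $Y\subseteq\mathbb R^{R-|T|}$ is given by $|h'|\le m_h/25$ for inner $h$ and $|h'|\ge2Rm_h$ for outer $h$.

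On $X\times Y$, an inner form differs from its value at $z$ by at most $(3\varepsilon R+1/25+1/50)m_h<m_h$. Since $|h(z)|\ge m_h$ by (4), its sign is constant. An outer form has $|h_T|<2Rm_h$, so it has the sign of $h'$. A form with $m_h=0$ equals $h'$.

Consider the at most $2s$ hyperplanes in $\mathbb R^{R-|T|}$ that occur in the definition of $Y$ or have the form $h'=0$ with $m_h=0$. For each of their faces $Y'\subseteq Y$, all forms of $\mathcal S$ have constant sign on $X\times Y'$.

Choose one point of $X\times Y$ in each face of $\mathcal A$ that meets it. By Proposition 1, these points are covered by $O(s^{R-K})$ sets $X\times\Delta$, where $\Delta$ is a relatively open simplex in such a face $Y'$. Shrink each $\Delta$ to a closed simplex inside it, without losing a chosen point.

Now $X\times\Delta$ is a polytope with $O(1)$ vertices, all having the same signs on $\mathcal S$. By (3), all but $O(n/r)$ forms of $\mathcal A$ have the same sign at all its vertices, and hence on the whole polytope. It therefore meets $O((n/r)^N)$ faces. The total is
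$$O\big(s^{R-K}(n/r)^N\big)=O\big(n^Nr^{1-K}\log^Rn\big)=O\big(n^{N-k+1/(100k)}\log^Rn\big)=O(n^{R-k}).\qquad\square$$

**Proof of Lemma 5** Call the numbers $\frac12\operatorname{dist}(\theta-\theta',J)-1$ and $p|J|-1$ *critical*, where $\theta,\theta'\in\Sigma$ and $J$ is a gap of $\Lambda$ of length $|J|$. The *cuts* are the points of $\Sigma$, the midpoints of consecutive points of $\Sigma$, and all $\theta\pm c$ with $\theta\in\Sigma$ and $c$ finite and critical. Let $\Xi$ consist of the floors and ceilings of the cuts. It has the stated size, and every grid interval either has length 1 or has no cut in its interior.

To each $u\in X$ assign a point $v$ with $|u-v|\le1$. If $X$ has length 1, take its left endpoint. Otherwise take an interior point of $X$. In both cases a nearest point $\theta\in\Sigma$ to $v$ can be chosen independently of $u$, and the comparison of $|v-\theta|$ with each critical number does not depend on $u$. Define $v'$ and $\theta'$ in the same way for $u'\in X'$, and put $\delta=\max\{|v-\theta|,|v'-\theta'|\}$.

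It follows that the collection of gaps $J$ with
$$\operatorname{dist}(\theta-\theta',J)\le2(\delta+1)\qquad\text{and}\qquad|J|\ge(\delta+1)/p \tag{7}$$
depends only on $X$ and $X'$. The gaps are disjoint, so it has at most $4p+2$ members.

Now let $u,u'$ satisfy the hypothesis, and let $J$ be the gap containing $u-u'$. The first inequality in (7) holds because $|u-\theta|$ and $|u'-\theta'|$ are at most $\delta+1$. One of $u,u'$ is at distance at least $\delta-1$ from $\Sigma$, so
$$|J|\ge2\max\{1,(\delta-1)/p\}\ge(\delta+1)/p,$$
where the last step uses $p\ge2$. Thus $J$ belongs to the collection. □
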